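\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}

\title{On damping a control system with time-proportional delay\\ on a temporal tree: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimum-energy damping of a first-order retarded system with time-proportional delay on a finite temporal tree. The coefficients are real and constant on each edge, and every edge is longer than the delay at its end. Lednov proved that this problem is equivalent to a second-order boundary value problem with Kirchhoff-type conditions, and that both are uniquely solvable. We give a short proof under the same assumptions. Once the initial value is left free, Gronwall's inequality shows that the damped trajectories form a Hilbert space in a norm built from the energy. The optimal ones fill the line orthogonal to those starting from zero. No compactness argument is needed, and the constant in the a priori estimate is explicit.
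\end{abstract}

\section{Introduction}\label{sec1}

The problem of bringing a system with aftereffect to rest at the least cost goes back to Krasovskii \cite{Kr}, who dealt with retarded equations with constant delay. Neutral equations were treated by Skubachevskii \cite{Sk}. Using his notion of global delay \cite{B23}, Buterin \cite{B25,B24} carried the problem over to temporal trees. An edge of such a tree is a period of time, and a path from the root to a boundary vertex is one scenario of the process. The system has to be damped in every scenario, and the optimal trajectory turns out to satisfy Kirchhoff-type conditions where the scenarios part.

For the pantograph equation, whose delay is proportional to time, the problem on an interval is to minimize
\begin{equation}\label{i1}
\int_0^T\bigl(y'(t)+ay'(t/q)+by(t)+cy(t/q)\bigr)^2\,dt,\qquad a,b,c\in\mathbb R,\quad q>1,
\end{equation}
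over all $y\in W_2^1[0,T]$ with $y(0)=y_0$ and $y=0$ on $[T/q,T]$. Rossovskii \cite{Ro} reduced it to a boundary value problem and proved unique solvability for $|a|\ne q^{-1/2}$. Lednov extended the retarded case $a=0$ first to a star \cite{Ls} and then to a finite tree \cite{L}, assuming that the edges are long enough (condition \eqref{len} below). He has also studied the neutral case on a star \cite{Ln}.

Our purpose is a simpler proof of the main results of \cite{L}, Theorems 4 and 5 there, which are combined in Theorem~\ref{main} below. The proof in \cite{L} computes the first variation and passes to the boundary value problem by a du Bois-Reymond-type lemma for trees \cite[Lemma 2]{B25}. Its longest step is the coercivity of the energy. This is obtained by contradiction from a Poincar\'e-type inequality \cite[Lemma 5]{B25}, the compactness of the embedding $W_2^1\subset L_2$, and uniqueness for the Cauchy problem, which is reduced to Volterra equations. The papers \cite{Ls,Ln} follow the same scheme.

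We replace these steps by two observations. First, when time is counted from the root, every scenario obeys a single scalar pantograph equation. Gronwall's inequality therefore bounds a trajectory by its initial value and its energy, and the branching plays no part in this bound. Second, it pays to leave the initial value free. The square of the initial value plus the energy is then the square of a Hilbert norm, and the boundary value problem says that the trajectory is orthogonal to a hyperplane. Existence, uniqueness, optimality and the estimate all follow from the fact that a closed hyperplane has exactly one normal direction. The first observation relies on the retarded type of the system, and we make no claim about the neutral case.

The tools are classical. Applying Gronwall's inequality to a running maximum is standard for retarded equations \cite{HV}, as is the use of orthogonal projections in minimum-norm control \cite{Lu}. Our normal vector is a multiple of the reproducing kernel at the root, in the sense of \cite{Ar}. Testing a form first inside the edges and then at the vertices is the usual way to find vertex conditions on a quantum graph \cite{BK}. The identities \eqref{weak} and \eqref{green}, which we derive again, are shared with \cite{B25,L}. A common time variable appears, for a tree without branching, in \cite[Example 1]{L}.

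Section~\ref{sec2} shows what the result says for a star; the proof does not depend on it. Section~\ref{sec3} sets up the problem on a tree. The proof occupies Section~\ref{sec4}, where the boundary value problem is rewritten as an orthogonality condition, and Section~\ref{sec5}.

\section{Star-shaped graph}\label{sec2}

Suppose that a process splits at the time $\tau_1>0$ into scenarios numbered $j=\overline{2,m}$, the $j$th of which ends at a time $\tau_j>q\tau_1$, where $q>1$. The edges of the star are $I_1=[0,\tau_1]$ and $I_j=[\tau_1,\tau_j]$, $j=\overline{2,m}$. A trajectory is a collection of functions $y_j\in W_2^1[0,\tau_j]$, $j=\overline{1,m}$, that coincide on $I_1$. Call it admissible if $y_1(0)=y_0$ and $y_j=0$ on $[\tau_j/q,\tau_j]$ for $j=\overline{2,m}$. Given $b_j,c_j\in\mathbb R$ and $\alpha_j>0$, its controls and its energy are
\[
u_j(t)=y_j'(t)+b_jy_j(t)+c_jy_j(t/q),\quad t\in I_j,
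\qquad\text{and}\qquad
\sum_{j=1}^m\alpha_j\int_{I_j}u_j^2\,dt .
\]

\begin{theorem}[\cite{Ls,L}]\label{star}
Exactly one admissible trajectory has the least energy, and it depends linearly on $y_0$. It is the only admissible trajectory with $y_1\in W_2^2(I_1)$ and $y_j\in W_2^2[\tau_1,\tau_j/q]$, $j=\overline{2,m}$, for which the functions $p_j=\alpha_ju_j$ satisfy
\begin{align*}
p_j'(t)&=b_jp_j(t)+qc_jp_j(qt), && t\in I_j,\quad t<\tau_j/q,\quad j=\overline{1,m},\\
p_1'(t)&=b_1p_1(t)+q\sum_{\nu=2}^m c_\nu p_\nu(qt), && \tau_1/q<t<\tau_1,
\end{align*}
and $p_1(\tau_1)=p_2(\tau_1)+\dots+p_m(\tau_1)$.
\end{theorem}

Thus the equation at the time $t$ collects the weighted controls of all continuations at the time $qt$, and the weighted control is conserved at the branching point. Theorem~\ref{star} is the case $d=1$ of Theorem~\ref{main}.

\section{Statement of the variational problem on a tree}\label{sec3}

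Let $\T$ be a compact tree with root $v_0$, internal vertices $v_1,\dots,v_d$ and further boundary vertices $v_{d+1},\dots,v_m$. The edge $e_j$, $j=\overline{1,m}$, leads away from the root, from $v_{k_j}$ to $v_j$, and $e_1$ is the only edge at $v_0$. Put $V_j:=\{\nu:k_\nu=j\}$.

Let $\tau_j$ be the distance from $v_0$ to $v_j$. We parametrize every edge by the distance $t$ from the root, so that $e_j$ becomes the interval $I_j:=[\tau_{k_j},\tau_j]$. We fix $q>1$ and assume, as in \cite{L}, that
\begin{equation}\label{len}
\tau_j>q\tau_{k_j},\qquad j=\overline{1,m}.
\end{equation}

A function on $\T$ is a tuple $y=[y_1,\dots,y_m]$ of real functions $y_j$ on $I_j$. We always continue $y_j$ to $[0,\tau_j]$ by the values of $y$ on the path from $v_0$ to $v_j$:
\begin{equation}\label{past}
y_j(t):=y_{k_j}(t),\qquad 0\le t<\tau_{k_j},\quad j=\overline{2,m}.
\end{equation}
This convention expresses the global character of the delay. The control system is
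\begin{equation}\label{sys}
\ell_jy(t):=y_j'(t)+b_jy_j(t)+c_jy_j(t/q)=u_j(t),\qquad t\in I_j,\quad j=\overline{1,m},
\end{equation}
where $b_j,c_j\in\mathbb R$.

Let $\HH$ be the space of damped trajectories, that is, of all $y\in W_2^1(\T):=\bigoplus_{j=1}^mW_2^1(I_j)$ such that
\begin{equation}\label{adm}
y_j(\tau_{k_j})=y_{k_j}(\tau_{k_j}),\quad j=\overline{2,m};
\qquad
y_j=0\ \text{ on }[\tau_j/q,\tau_j],\quad j=\overline{d+1,m}.
\end{equation}
No condition is imposed at the root. Note that $y_j\in W_2^1[0,\tau_j]$ for $y\in\HH$, because this function is continuous and piecewise of class $W_2^1$. Given weights $\alpha_j>0$ and an initial value $y_0\in\mathbb R$, the variational problem is
\begin{equation}\label{var}
\J(y):=\sum_{j=1}^m\alpha_j\int_{I_j}(\ell_jy)^2\,dt\to\min,\qquad y\in\HH,\quad y_1(0)=y_0 .
\end{equation}

\section{The boundary value problem as an orthogonality condition}\label{sec4}

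Put $\tilde I_j:=I_j$ for $j\le d$ and $\tilde I_j:=[\tau_{k_j},\tau_j/q]$ for $j>d$, and let $W_2^2(\widetilde\T):=\bigoplus_{j=1}^mW_2^2(\tilde I_j)$. On $\tilde I_j$ define
\begin{equation}\label{adv}
\tilde\ell_jy(t):=
\begin{cases}
q\alpha_jc_j\,\ell_jy(qt), & \tau_{k_j}<t<\tau_j/q,\\[1mm]
q\displaystyle\sum_{\nu\in V_j}\alpha_\nu c_\nu\,\ell_\nu y(qt), & \tau_j/q<t<\tau_j,\quad j\le d .
\end{cases}
\end{equation}
In the second line, $qt\in I_\nu$ by \eqref{len}. A solution of the boundary value problem $\B$ is a function $y\in\HH\cap W_2^2(\widetilde\T)$ with $y_1(0)=y_0$ that satisfies the equations
\begin{equation}\label{eq}
-\alpha_j(\ell_jy)'+\alpha_jb_j\,\ell_jy+\tilde\ell_jy=0\quad\text{a.e.\ on }\tilde I_j,\qquad j=\overline{1,m},
\end{equation}
and the Kirchhoff-type conditions
\begin{equation}\label{kir}
\alpha_jy_j'(\tau_j)+\beta_jy_j(\tau_j)+\gamma_jy_j(\tau_j/q)=\sum_{\nu\in V_j}\alpha_\nu y_\nu'(\tau_j),\qquad j=\overline{1,d},
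\end{equation}
where $\beta_j:=\alpha_jb_j-\sum_{\nu\in V_j}\alpha_\nu b_\nu$ and $\gamma_j:=\alpha_jc_j-\sum_{\nu\in V_j}\alpha_\nu c_\nu$.

\begin{remark}
Problems \eqref{var} and $\B$ are those of \cite{L}, up to a translation of each edge. There $e_j$ carries the variable $s=t-\tilde T_j\in[0,T_j]$, where $\tilde T_j=\tau_{k_j}$ and $T_j=\tau_j-\tau_{k_j}$, so that \eqref{len} reads $T_j>(q-1)\tilde T_j$. With $q_j(s)=q^{-1}(s-(q-1)\tilde T_j)$, the deviating arguments in \cite{L} are
\[
q_j(s)=t/q-\tilde T_j,\qquad q_j^{-1}(s)=qt-\tilde T_j,\qquad q_\nu^{-1}(s)-qT_j=qt-\tilde T_\nu\quad(\nu\in V_j).
\]
These are the local coordinates of our times $t/q$ and $qt$.
\end{remark}

For $y,w\in\HH$ set
\begin{equation}\label{form}
\langle y,w\rangle:=y_1(0)w_1(0)+\sum_{j=1}^m\alpha_j\int_{I_j}\ell_jy\,\ell_jw\,dt,
\end{equation}
and let $\W:=\{w\in\HH:w_1(0)=0\}$.

\begin{lemma}\label{orth}
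A function $y\in\HH$ with $y_1(0)=y_0$ solves $\B$ if and only if $\langle y,w\rangle=0$ for all $w\in\W$.
\end{lemma}

\begin{proof}
Put $p_j:=\alpha_j\ell_jy\in L_2(I_j)$ and $f_j:=b_jp_j+\tilde\ell_jy\in L_2(\tilde I_j)$, and let $w\in\W$. The term of \eqref{form} containing the delayed value of $w_j$ is
\[
\int_{I_j}c_jp_j(t)\,w_j(t/q)\,dt=\int_{\tau_{k_j}/q}^{\tau_j/q}qc_jp_j(qt)\,w_j(t)\,dt .
\]
By \eqref{len}, the part $t>\tau_{k_j}$ of the last integral is taken over a piece of $e_j$. The part $t<\tau_{k_j}$, absent for $j=1$, is taken over a piece of $e_{k_j}$, where $w_j=w_{k_j}$. Summed over $j$, these parts produce the first and the second line of \eqref{adv}, respectively. Since $w_j=0$ on $I_j\setminus\tilde I_j$, we get
\begin{equation}\label{weak}
\langle y,w\rangle=\sum_{j=1}^m\int_{\tilde I_j}(p_jw_j'+f_jw_j)\,dt .
\end{equation}

Take first the functions $w$ that are smooth with compact support inside one $\tilde I_j$ and vanish on the other edges. By the definition of the weak derivative, \eqref{weak} is zero for all of them if and only if
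\begin{equation}\label{pf}
p_j\in W_2^1(\tilde I_j),\qquad p_j'=f_j,\qquad j=\overline{1,m}.
\end{equation}
The difference $\ell_jy(t)-y_j'(t)=b_jy_j(t)+c_jy_j(t/q)$ always belongs to $W_2^1(I_j)$. Hence \eqref{pf} says exactly that $y\in W_2^2(\widetilde\T)$ and that \eqref{eq} holds.

In both directions we may therefore assume \eqref{pf}. The integrand in \eqref{weak} is then $(p_jw_j)'$, so \eqref{adm} and $w_1(0)=0$ give
\begin{equation}\label{green}
\langle y,w\rangle=\sum_{j=1}^dw_j(\tau_j)\Bigl(p_j(\tau_j)-\sum_{\nu\in V_j}p_\nu(\tau_j)\Bigr),\qquad w\in\W .
\end{equation}
The numbers $w_j(\tau_j)$, $j=\overline{1,d}$, are arbitrary, as one sees by taking $w$ affine on each $\tilde I_j$. Thus \eqref{green} is zero on $\W$ if and only if every bracket is zero. Since $y_\nu=y_j$ on $[0,\tau_j]$ for $\nu\in V_j$, the $j$th bracket is the difference of the two sides of \eqref{kir}.
\end{proof}

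\section{The unique solvability}\label{sec5}

We use the continuity of the embedding $W_2^1(I)\subset C(I)$ for a compact interval $I$, and Gronwall's inequality: if $\mu$ is continuous, $K\ge0$ and $\mu(t)\le A+K\int_0^t\mu(s)\,ds$ on $[0,\tau]$, then $\mu(t)\le Ae^{Kt}$ there. Write $\ell y:=[\ell_1y,\dots,\ell_my]$, let $\|\cdot\|_r$ be the unweighted norm of $L_r(\T)$, and put
\[
K:=\max_j\,(|b_j|+|c_j|),\qquad T:=\max_j\tau_j,\qquad L:=\sum_{j=1}^m(\tau_j-\tau_{k_j}).
\]

\begin{lemma}\label{hilb}
The form \eqref{form} makes $\HH$ a Hilbert space.
\end{lemma}

\begin{proof}
Let $y\in\HH$, fix $j$, and put $\mu(t):=\max_{0\le s\le t}|y_j(s)|$ for $0\le t\le\tau_j$. On each edge $e_i$ of the path from $v_0$ to $v_j$ we have $|y_j'|\le|\ell_iy|+K\mu$ a.e., because $t/q\le t$. Integration along this path gives
\[
\mu(t)\le|y_1(0)|+\|\ell y\|_1+K\int_0^t\mu(s)\,ds .
\]
By the Gronwall and Cauchy--Schwarz inequalities,
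\[
\|y\|_\infty\le e^{KT}\bigl(|y_1(0)|+\sqrt L\,\|\ell y\|_2\bigr).
\]
Since $\|y'-\ell y\|_\infty\le K\|y\|_\infty$, it follows that
\begin{equation}\label{est}
\|y\|_{W_2^1(\T)}\le\|\ell y\|_2+(1+K)\sqrt L\,\|y\|_\infty\le C_1\bigl(|y_1(0)|+\|\ell y\|_2\bigr),
\end{equation}
where $C_1:=1+(1+K)(1+L)e^{KT}$. In the other direction, the embeddings $W_2^1(I_j)\subset C(I_j)$ give
\[
|y_1(0)|+\|\ell y\|_2\le\|y'\|_2+(1+K\sqrt L)\|y\|_\infty\le C_2\|y\|_{W_2^1(\T)},
\]
and they also show that $\HH$ is closed in $W_2^1(\T)$. As the weights $\alpha_j$ are positive, $\langle y,y\rangle^{1/2}$ is a norm on $\HH$ equivalent to that of $W_2^1(\T)$, and $\HH$ is complete.
\end{proof}

The two lemmas yield the result of \cite[Theorems 4 and 5]{L}.

\begin{theorem}\label{main}
Let $q>1$, let $b_j,c_j\in\mathbb R$ and $\alpha_j>0$ for $j=\overline{1,m}$, and let \eqref{len} hold. For every $y_0\in\mathbb R$, a function solves the variational problem \eqref{var} if and only if it solves $\B$. There is exactly one such function $y$. It lies in $W_2^1(\T)\cap W_2^2(\widetilde\T)$ and satisfies
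\begin{equation}\label{bound}
\|y\|_{W_2^1(\T)}\le C|y_0|
\end{equation}
with $C$ independent of $y_0$.
\end{theorem}

\begin{proof}
The functional $y\mapsto y_1(0)$ is bounded on the Hilbert space $\HH$. It is not zero, since $\HH$ contains the function $\Phi$ equal to $\max\{0,1-qt/\tau_1\}$ on $e_1$ and to zero on the other edges. Its kernel $\W$ is therefore a closed hyperplane. By the projection theorem, $\W^\perp$ is a line, spanned by a function $Y$ with $Y_1(0)=1$.

By Lemma~\ref{orth}, the problem $\B$ has the solution $y=y_0Y$ and no other. This gives \eqref{bound} with $C=\|Y\|_{W_2^1(\T)}$. If $z\in\HH$ and $z_1(0)=y_0$, then $z-y\in\W$ is orthogonal to $y$, so that
\[
\J(z)-\J(y)=\langle z,z\rangle-\langle y,y\rangle=\langle z-y,z-y\rangle .
\]
The right-hand side is positive unless $z=y$. Hence $y$ is also the unique solution of \eqref{var}.
\end{proof}

\begin{remark}
Unlike the argument by contradiction, this proof bounds $C$ in terms of the data. Let $\alpha:=\min_j\alpha_j$. We have $\ell_j\Phi=0$ for $j\ge2$, and so
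\[
\alpha\|\ell Y\|_2^2\le\J(Y)\le\J(\Phi)\le\alpha_1\bigl(\sqrt{q/\tau_1}+K\sqrt{\tau_1}\,\bigr)^2 .
\]
By \eqref{est}, the estimate \eqref{bound} holds with
\[
C=\bigl(1+(1+K)(1+L)e^{KT}\bigr)\Bigl(1+\sqrt{\alpha_1/\alpha}\,\bigl(\sqrt{q/\tau_1}+K\sqrt{\tau_1}\,\bigr)\Bigr).
\]
\end{remark}

\begin{thebibliography}{14}

\bibitem{Kr} Krasovskii, N.N.: Theory of Motion Control. Nauka, Moscow (1968)

\bibitem{Sk} Skubachevskii, A.L.: On the problem of damping a control system with aftereffect. Dokl. Akad. Nauk \textbf{335}(2), 157--160 (1994)

\bibitem{B23} Buterin, S.: Functional-differential operators on geometrical graphs with global delay and inverse spectral problems. Results Math. \textbf{78}, Art. 79 (2023)

\bibitem{B25} Buterin, S.: On damping a control system with global aftereffect on quantum graphs: Stochastic interpretation. Math. Meth. Appl. Sci. \textbf{48}, 4310--4331 (2025)

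\bibitem{B24} Buterin, S.A.: On damping a control system of arbitrary order with global aftereffect on a tree. Math. Notes \textbf{115}, 877--896 (2024)

\bibitem{Ro} Rossovskii, L.E.: Elliptic functional differential equations with contractions and extensions of independent variables of the unknown function. J. Math. Sci. \textbf{223}(4), 351--493 (2017)

\bibitem{Ls} Lednov, A.P.: On damping a control system on a star graph with global time-proportional delay. arXiv:2503.02522 (2025)

\bibitem{L} Lednov, A.P.: On damping a delay control system with global contraction on a temporal tree. arXiv:2509.02608 (2025)

\bibitem{Ln} Lednov, A.P.: On the damping of a neutral-type control system on a temporal star graph with time-proportional delay. Contemp. Math. Fundam. Dir. \textbf{71}(4), 642--654 (2025); arXiv:2510.03579

\bibitem{HV} Hale, J.K., Verduyn Lunel, S.M.: Introduction to Functional Differential Equations. Springer, New York (1993)

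\bibitem{Lu} Luenberger, D.G.: Optimization by Vector Space Methods. Wiley, New York (1969)

\bibitem{Ar} Aronszajn, N.: Theory of reproducing kernels. Trans. Amer. Math. Soc. \textbf{68}, 337--404 (1950)

\bibitem{BK} Berkolaiko, G., Kuchment, P.: Introduction to Quantum Graphs. AMS, Providence, RI (2013)

\end{thebibliography}

\end{document}
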